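\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{WARP: Competing in Polynomial Time with Kalman Filters\\ of Arbitrary Spectrum and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-step prediction in an unknown, partially observed linear dynamical system with Gaussian noise. Known efficient algorithms with polylogarithmic regret against the Kalman filter restrict its closed-loop matrix: either the spectral radius is bounded away from one, or the matrix is diagonalizable with real eigenvalues. We give a polynomial-time algorithm that needs neither restriction. For state dimension $d$ and output dimension $m$, its regret is $O(dm^3\log^7T)$ with high probability, plus a start-up term independent of the horizon $T$. The bound is uniform in the spectral radius and allows complex eigenvalues and Jordan blocks. For diagonalizable closed-loop matrices, the factor $d$ can be replaced by the number of distinct phases of the eigenvalues. In the real case this improves the $\log^{11}T$ bound of Rashidinejad, Jiao and Russell and removes their filter quadratic condition. The algorithm learns a whitening filter from a piecewise polynomial estimate of the spectrum, then repairs that filter by online regularized least squares.
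\end{abstract}

\tableofcontents

\section{Introduction}

The linear dynamical system (LDS) is a standard model for a time series driven by a hidden state. Observations $y_t\in\R^m$ are generated from states $h_t\in\R^d$ and noise $\eta_t,\zeta_t$ by
\begin{equation}\label{eq:lds}
h_{t+1}=Ah_t+\eta_t,\qquad y_t=Ch_t+\zeta_t,\qquad t\ge1 .
\end{equation}
An observer who knows the parameters forecasts $y_t$ with the stationary Kalman predictor
\begin{equation}\label{eq:kalman}
m_t=\sum_{j=1}^{t-1}CG^{j-1}K\,y_{t-j},\qquad G=A-KC,
\end{equation}
where $K$ is the Kalman gain and $G$ is the closed-loop matrix. We ask how much is lost by a computationally efficient learner who does not know the parameters.

If the spectral radius $\rho(G)$ is well below one, the sum in \eqref{eq:kalman} can be truncated and learned by regression on a short window. The window must grow like $1/(1-\rho(G))$, and the regret bounds grow with it. \citet{slip} call the regime $\rho(G)\approx1$ \emph{long-term forecast memory}. Their SLIP algorithm has polylogarithmic regret uniformly in $\rho(G)\le1$, provided that $G$ is diagonalizable with real eigenvalues and that its filters satisfy a matrix inequality involving $A$, the filter quadratic condition.

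The real-eigenvalue assumption excludes persistent oscillations. For example, if $A$ is a planar rotation and the process noise is weak, then $G$ is close to the same rotation. \citet{slip} showed that this obstacle is serious: already for $d=2$, approximating all Kalman filters requires $\Omega(T)$ fixed filters. They left open the design of an efficient algorithm for arbitrary $G$. We solve this problem using filters that depend on the data.

\medskip\noindent\textbf{1. Polylogarithmic regret for arbitrary $G$.} Theorem~\ref{thm:main} gives regret $O(dm^3\log^7T)$, up to a horizon-independent term, whenever the impulse responses of the system and of its Kalman filter grow at most polynomially. The running time is a polynomial whose degree does not depend on $d$ or $m$. We call the algorithm the whiten-and-repair predictor (WARP).

\medskip\noindent\textbf{2. A stronger bound in the real case.} If $G$ is diagonalizable and its eigenvalues lie on $s$ unknown rays from the origin, $d$ can be replaced by $s$. Real eigenvalues correspond to $s=2$. There the exponent of $\log T$ drops from $11$ to $7$, and no filter quadratic condition is needed.

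\medskip\noindent\textbf{3. Multiplicative approximation of long filters.} Theorem~\ref{thm:notch} constructs one scalar filter, close to the identity in $\ell_2$, whose product with either impulse response is essentially of finite length. It also suppresses any prescribed small set of frequencies. The algorithm never computes this filter, but its existence controls both the whitening error and the stability of the online regression.

\section{Related work}

Regression on a finite window achieves polylogarithmic regret against the Kalman filter even when $\rho(A)=1$ \citep{tp,ghai}. \citet{qz} sharpened the rate to $O(\log^3T)$, and \citet{ye} obtained $O(\log^4T)$ by online gradient descent when $A$ is stable. These analyses rely on geometric decay of $G^t$, so their bounds diverge as $\rho(G)\to1$. For a fixed gap $1-\rho(G)$ these two rates are smaller than ours. Our bound also holds when the gap is $1/T$ or zero. To our knowledge, the theorem of \citet{slip} is the only earlier polylogarithmic guarantee for an efficient algorithm in that regime. One can instead aggregate over a net of all systems, but such a net has size exponential in $d$.

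Spectral filtering \citep{hsz} has been extended to asymmetric dynamics, with regret polynomial in $T$ \citep{hlszz,dbh}. \citet{mh} obtain $O(\log^2T)$ cumulative error for complex spectra that avoid a wedge, in noiseless systems with bounded outputs. \citet{pz} compete with Luenberger predictors under nonstochastic disturbances. Identification methods \citep{lee,blmy} use observed random inputs, which are absent from \eqref{eq:lds}. On the negative side, \citet{riss} showed that for Gaussian ARMA models the expected regret is in general at least of order $\log T$ times the number of parameters. One should therefore not expect better than linear dependence on $d$.

We borrow several ideas. The first stage uses the likelihood of \citet{whittle}. Spline and piecewise polynomial spectral estimates appear in \citet{kst} and \citet{comte}, and local polynomial models of transfer functions in \citet{ps}. Our analysis of this stage follows the complexity-penalization argument of \citet{bc}; see also \citet{wn}. The filter in Theorem~\ref{thm:notch} is a product of classical notch filters \citep{neh}. Controlling the $\ell_1$ norm of a filter's Fourier transform, and making that norm small by convolving a filter with itself, are ideas from adaptive denoising \citep{jn,hjno}. Our penalty is a variant of the elastic net \citep{zh}. Finally, \citet{tp} bound the leverage of a new feature vector through the minimal polynomial of $A$. We use the notch filter in that role.

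\section{Preliminaries and problem formulation}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $Z^*$ for the conjugate transpose, and $y_t(i)$ for the $i$-th coordinate of $y_t$. Sequences vanish for $t\le0$. A filter is a power series $F(z)=\sum_{t\ge0}F_tz^t$, acting by $(F*y)_t=\sum_jF_jy_{t-j}$. For a scalar filter, $\|F\|_2^2=\sum_t|F_t|^2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants from here on.

\subsection{Problem statement}
In \eqref{eq:lds}, the vectors $\eta_t\sim\mathcal N(0,Q)$, $\zeta_t\sim\mathcal N(0,R)$ and $h_1\sim\mathcal N(0,P)$ are independent, and $P$ solves the Riccati equation of the Kalman filter. This is the setting of Theorem~1 of \citet{slip}. Let $V=CPC^\top+R$ and $K=APC^\top V^{-1}$. The innovations $e_t=y_t-m_t$ are i.i.d.\ $\mathcal N(0,V)$, and
\[
e=W*y,\quad y=H*e,\qquad W(z)=I-zC(I-zG)^{-1}K,\quad H(z)=I+zC(I-zA)^{-1}K,
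\]
with $WH=I$ \citep{ksh}. We call $W$ the whitening filter. A learner outputs $\hat m_t$ as a function of $y_1,\dots,y_{t-1}$. We bound both
\[
\mathrm{Regret}(T)=\sum_{t=1}^T\big(\|y_t-\hat m_t\|^2-\|y_t-m_t\|^2\big)
\quad\text{and}\quad
\cL(T)=\sum_{t=1}^T\|\hat m_t-m_t\|^2 .
\]

\section{WARP: Whiten-and-repair predictor}

The algorithm receives a failure probability $\delta\in(0,1)$ and the bounds $\sigma>0$, $\kappa\ge1$, $\beta\ge0$, $s\ge1$ of Theorem~\ref{thm:main}. It does not need the horizon. It divides the data by $\sigma$, so we describe it for $\sigma=1$. Let $c_1,c_2,c_3$ be large absolute constants, and define
\[
B_n=(2m\kappa n/\delta)^{\beta+1},\qquad L_n=\log B_n,\qquad \mu_n=sm^2L_n^5/n .
\]
Let $n_0$ be the least positive integer such that $\mu_n\le1/c_3$ for all $n\ge n_0$. The algorithm runs in epochs $n=n_0,2n_0,4n_0,\dots$. Within an epoch we drop the subscript $n$ and set
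\[
N=\Big\lfloor\frac n{c_1L}\Big\rfloor,\quad M=3N,\quad r=2^{-1/(2M)},\quad z_j=r\ee^{2\pi\ii j/M}\ \ (1\le j\le M),\quad p=\frac L{L-1}.
\]
Let $\cF$ be the orthogonal Hartley matrix, $\cF_{jl}=M^{-1/2}[\cos(2\pi jl/M)+\sin(2\pi jl/M)]$ for $1\le j,l\le M$.

A \emph{field} is a sequence $\Gamma=(\Gamma_1,\dots,\Gamma_M)$ of Hermitian $m\times m$ matrices with $B^{-4}I\preceq\Gamma_j\preceq B^4I$. It is a candidate for the inverse spectrum. A field \emph{has $J$ pieces} if $\{1,\dots,M\}$ splits into $J$ intervals on each of which $j\mapsto\Gamma_j$ is a polynomial of degree at most $c_1L$.

\begin{algo}[WARP]\label{alg}
Predict $\hat m_t=0$ for $t\le3n_0$. Epoch $n$ predicts at the times $3n<t\le6n$ as follows.
\begin{enumerate}
\item \emph{Estimate the spectrum.} Let $Y_j=\sqrt{1-r^2}\sum_{t=1}^ny_tz_j^{t-1}$. Over all $J$ and all fields with $J$ pieces, find $\hat\Gamma$ that minimizes, up to an additive error $1$,
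\[
\ell(\Gamma)+c_2Jm^2L^2,\qquad \ell(\Gamma)=\sum_{j=1}^M\big(Y_j^*\Gamma_jY_j-\log\det\Gamma_j\big).
\]
\item \emph{Whiten.} For each $i\le m$, minimize $\sum_j\omega(z_j)\hat\Gamma_j^{-1}\omega(z_j)^*$ over complex row-vector polynomials $\omega$ of degree at most $N$ whose constant term is the $i$-th unit row. The real parts of the coefficients of the minimizer form row $i$ of a filter $\hat W$.
\item \emph{Repair.} For each $i\le m$, let $\tilde y_t=(\hat W*y)_t(i)$ and $u_t=\cF(\tilde y_{t-1},\dots,\tilde y_{t-M})^\top$. With weights $w_t=r^{\max(3n-t,0)}$, define
\[
\Phi_t(\theta)=n\|\theta\|_2^2+\frac L\mu\|\theta\|_p^2+\sum_{\tau=1}^tw_\tau(\tilde y_\tau-\theta^\top u_\tau)^2,
\qquad\theta_t=\arg\min_{\theta\in\R^M}\Phi_{t-1}(\theta).
\]
Predict $\hat m_t(i)=(y_t(i)-\tilde y_t)+\theta_t^\top u_t$.
\end{enumerate}
\end{algo}
Since $\hat W(0)=I$, the difference $y_t(i)-\tilde y_t$ involves only past observations.

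\begin{theorem}[Regret of WARP]\label{thm:main}
Consider system \eqref{eq:lds} and assume:
\begin{enumerate}
\item[(i)] $\sigma^2\kappa^{-1}I\preceq V\preceq\sigma^2I$.
\item[(ii)] $\rho(G)\le1$, and $\|CA^{t-1}K\|,\|CG^{t-1}K\|\le\kappa t^\beta$ for all $t\ge1$.
\item[(iii)] Either (a) $d\le s$; or (b) $G$ is diagonalizable, its eigenvalues lie on at most $s$ rays from the origin, and its spectral projectors satisfy $\sum_\lambda\|C\Pi_\lambda K\|\le\kappa$.
\end{enumerate}
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, simultaneously for all $T\ge1$,
\[
\max\{\mathrm{Regret}(T),\cL(T)\}\lesssim
\sigma^2sm^3\Big[(\beta+1)\log\frac{2m\kappa T}\delta\Big]^7+\log\Big(\frac3\delta\Big)\sum_{t=1}^{3n_0}\E\|y_t\|^2 .
\]
Predictions with this guarantee can be computed with a number of arithmetic operations at time $t$ that is polynomial in $t$, $m$, $L_t$ and $\log(2+\max_{\tau<t}\|y_\tau\|/\sigma)$.
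\end{theorem}

With $s=d$, assumption (iii) imposes nothing on $G$. The second term is the cost of predicting zero during the first $3n_0$ steps. It does not depend on $T$, and $n_0$ is of order $sm^2(\beta+1)^5$ up to logarithmic factors in $s,m,\kappa,\beta$ and $1/\delta$.

\begin{remark}
\citet{slip} assume polynomial growth of $\|A^t\|$ and of the coefficients in \eqref{eq:kalman}, which gives (ii). Their diagonalizable $G$ with real eigenvalues falls under (iii)(b) with $s=2$. Our parameter $\kappa$ must also bound the condition number of $V$ and the sum of the residues $\|C\Pi_\lambda K\|$, but it enters the first term and $n_0$ only logarithmically. Their statement has no start-up term, and instead requires $T$ to exceed a threshold set by the filter quadratic condition.
\end{remark}

\section{Approximation error: Notch filters}\label{sec:approx}

From now on $\sigma=1$ and an epoch $n$ is fixed. The constants are chosen in the order $c_1,c_2,c_3$. Implied constants may depend on $c_1$ and $c_2$, but never on $c_3$. We may therefore assume that $\mu$ is smaller, and $n,L,N$ are larger, than any fixed constant.

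\subsection{Low-order approximation}

\begin{definition}\label{def:order}
A matrix function has \emph{order $k$} with \emph{nodes} $\lambda_1,\dots,\lambda_k\in\mathbb C$ if it equals $\mathsf P(z)/\prod_{l=1}^k(1-\lambda_lz)$ for a matrix polynomial $\mathsf P$ of degree at most $k$.
\end{definition}
Nodes may repeat or be zero, and further nodes can always be added. By the adjugate formula, $W$ has order $d$, with the eigenvalues of $G$ as nodes.

\begin{lemma}[Approximation of the whitening filter]\label{lem:approx}
For $\epsilon\in(0,1)$, the following hold with constants independent of $c_1,c_2,c_3$.
\begin{enumerate}
\item $[0,2\pi]$ splits into $O(sL)$ intervals, on each of which $\vartheta\mapsto W(r\ee^{\ii\vartheta})$ is uniformly within $\epsilon$ of a matrix polynomial in $\vartheta$ of degree $O(\log(B/\epsilon))$.
\item There is $\tilde W$ of order $O(sL\log(B/\epsilon))$, with nodes in the closed unit disc, such that $\tilde W(0)=I$ and $\|W-\tilde W\|\le\epsilon$ on $|z|\le r$.
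\end{enumerate}
\end{lemma}
The intervals depend on $G$, so this does not conflict with the lower bound of \citet{slip} for fixed filters. Step 1 searches over all partitions by dynamic programming.

\subsection{Filter shortening}

\begin{theorem}[Notch filter]\label{thm:notch}
Let $\varepsilon=B^{-2c_1-10}$, and let $\cJ\subseteq\{1,\dots,M\}$ satisfy $|\cJ|\lesssim sm^2L^3$. There are a real scalar polynomial $\varphi$ and matrix polynomials $W^\circ,H^\circ$, all of degree at most $N$, such that:
\begin{enumerate}
\item $\varphi(0)=1$, $\|\varphi-1\|_2^2\lesssim\mu$, and $|\varphi|\le2$ on the closed unit disc;
\item $|\varphi(z_j)|\le\varepsilon$ for $j\in\cJ$;
\item $W^\circ(0)=I$, and $\|\varphi W-W^\circ\|\le\varepsilon$ and $\|\varphi H-H^\circ\|\le\varepsilon$ on $|z|\le r$.
\end{enumerate}
\end{theorem}
The filter $\varphi$ is a truncation of $\prod_l(1-\lambda_lz)/(1-\alpha\lambda_lz)$, with $\alpha$ slightly below one. Each factor either moves a pole away from the unit circle or places a zero at some $z_j$. With $k$ factors the squared $\ell_2$ distance from $1$ is at most $\alpha^{-k}-1$, however the nodes cluster. This is why we need no separation between eigenvalues. The proofs are in Appendix~\ref{app:approx}.

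\section{Proof roadmap of Theorem~\ref{thm:main}}

Regret is controlled by $\cL(T)$ through a martingale inequality. We bound the contribution of one epoch to $\cL(T)$ with one lemma for each step of the algorithm.

\subsection{Spectral estimation error}
The observations may grow polynomially and need not have a spectral density. On the circle $|z|=r$, however, both $W$ and $H$ are bounded by $B$, and $\E Y_jY_j^*$ is almost exactly $H(z_j)VH(z_j)^*$. We measure a field by its relative error, capped at one:
\[
S_j(\Gamma)=V^{1/2}H(z_j)^*\Gamma_jH(z_j)V^{1/2},\qquad
\cD(\Gamma)=\sum_{j=1}^M\ \sum_{a\in\operatorname{spec}S_j(\Gamma)}\min\{1,(a-1)^2\}.
\]
Eigenvalues are counted with multiplicity.

\begin{lemma}[Spectral estimate]\label{lem:spec}
With probability at least $1-3B^{-5}$, we have $\cD(\hat\Gamma)\lesssim sm^2L^3$.
\end{lemma}

\subsection{Whitening error}
Because of the cap, the estimate may be wrong by a polynomial factor at a few frequencies, and $\hat W$ alone may predict poorly. The next lemma says that a small scalar correction is enough.

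\begin{lemma}[A small correction exists]\label{lem:white}
Suppose that $\cD(\hat\Gamma)\lesssim sm^2L^3$. There is a real polynomial $\varphi$ of degree at most $N$, determined by the system and $y_1,\dots,y_n$, that satisfies part 1 of Theorem~\ref{thm:notch} and the following. For every standard basis vector $a\in\R^m$, the filter $\Delta=a^\top(\varphi\hat WH-I)V^{1/2}$ obeys
\[
\Delta_0=0,\qquad\sum_{t\le2N}\|\Delta_t\|^2\lesssim\mu,\qquad\|\Delta_t\|\le B^{-5}\quad(2N<t\le6n).
\]
\end{lemma}

\subsection{Least squares error}
Step 3 has $M$ features, which may be polynomially large, so the usual log-determinant bound is too weak. Write $\varphi=1-\psi$. The filter $\psi$ is used twice. First, $\psi^2$ is a good predictor of $\tilde y$ whose Fourier transform has small $\ell_1$ norm, so its penalty is small. Second, $u_t$ equals $\sum_j\psi_ju_{t-j}$ plus noise that the penalty controls, so every new feature vector has small leverage.

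\begin{lemma}[Error in one epoch]\label{lem:epoch}
With probability at least $1-1/B$, we have $\sum_{3n<t\le6n}\|\hat m_t-m_t\|^2\lesssim sm^3L^6$.
\end{lemma}
Theorem~\ref{thm:main} follows by summing over the $O(\log T)$ epochs.

\section{Discussion and future work}
Long-term forecast memory does not prevent efficient prediction, whatever the phases of the eigenvalues of $G$. We do not expect the factors $m^3$ and $\log^7T$ to be optimal. In particular, we do not know whether regret $\mathrm{poly}(d,m)\log T$ is achievable in polynomial time uniformly in $\rho(G)$. WARP uses more time and memory per step than SLIP, its constants are not tuned, and we have not tested it experimentally. Our analysis uses Gaussian innovations and does not cover arbitrary control inputs.

\appendix
\section*{Guide to the appendix}
Appendix~\ref{app:norm} records norm bounds used throughout. Appendix~\ref{app:approx} proves Lemma~\ref{lem:approx} and Theorem~\ref{thm:notch}. Appendices~\ref{app:spec} and~\ref{app:white} prove Lemmas~\ref{lem:spec} and~\ref{lem:white}. Appendix~\ref{app:regret} proves Lemma~\ref{lem:epoch} and Theorem~\ref{thm:main}. Three standard inequalities are stated in Appendix~\ref{app:aux}.

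\section{Norm bounds}\label{app:norm}
We take $c_1\ge360$. We have $2m\kappa n\le B$, $L\ge\beta+1$, $\mu\ge1/B$ and $n/(2c_1L)\le N\le n/(c_1L)$. Since $r^n=2^{-n/(6N)}$,
\begin{equation}\label{eq:r}
B^{-c_1/3}\le r^n\le B^{-c_1/9},\qquad r^{2M}=\tfrac12,\qquad 1-r\ge\tfrac1{4M}.
\end{equation}
In particular $\sqrt r\le\ee^{-(\beta+1)/n}$. Using $t^\beta\le n^\beta\ee^{\beta t/n}$ and assumption (ii),
\begin{equation}\label{eq:B}
\sum_{t\ge0}\|W_t\|r^{t/2},\ \ \sum_{t\ge0}\|H_t\|r^{t/2}\ \le\ 1+\kappa n^\beta\sum_{t\ge1}\ee^{-t/n}\ \le\ B.
\end{equation}
Thus $W$ and $H$ are analytic, mutually inverse and bounded by $B$ on a neighborhood of $|z|\le r$.

Let $Y_j^\infty=\sqrt{1-r^2}\sum_{t\ge1}y_tz_j^{t-1}$. By \eqref{eq:B},
\[
\E\sum_{t\ge1}\|y_t\|r^{(t-1)/2}\le\frac{B\sqrt m}{1-\sqrt r}\le B^2 .
\]
Markov's inequality shows that, with probability at least $1-B^{-5}$, for all $j$,
\begin{equation}\label{eq:Y}
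\|Y_j\|,\|Y_j^\infty\|\le B^7,\qquad\|Y_j-Y_j^\infty\|\le r^{n/2}B^7\le B^{-13}.
\end{equation}

We write $\avg$ for the average over $j=1,\dots,M$. A scalar or vector polynomial $F$ of degree less than $M$ satisfies
\begin{equation}\label{eq:parseval}
\avg F(z_j)=F_0,\qquad\avg\|F(z_j)\|^2=\sum_t\|F_t\|^2r^{2t},\quad\text{where }\tfrac12\le r^{2t}\le1 .
\end{equation}

\section{Filter approximation}\label{app:approx}

\subsection{Growth of rational functions}
The next lemma is a form of the Bernstein--Walsh inequality.

\begin{lemma}\label{lem:bw}
Let $F=\mathsf P/\prod_{l\le k}(1-\lambda_lz)$ have order $k$, with $|\lambda_l|\le1/r$ and $\|F\|\le a$ on $|z|=r$. Then
\begin{equation}\label{eq:bw}
\|\mathsf P(z)\|\le a\prod_l|z/r-r\bar\lambda_l|\qquad\text{for }|z|\ge r.
\end{equation}
Moreover, for $\alpha\in(0,1)$, the function $\mathsf P(z)/\prod_l(1-\alpha\lambda_lz)$ is analytic and bounded by $a\alpha^{-k/2}$ on $|z|\le r/\sqrt\alpha$.
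\end{lemma}
\begin{proof}
On $|z|=r$ we have $|z/r-r\bar\lambda|=|1-\lambda z|$. So the rational function $\mathsf P(z)/\prod_l(z/r-r\bar\lambda_l)$ is bounded by $a$ on that circle, and any singularity there is removable. It has no pole in $|z|>r$ or at infinity. The maximum principle gives \eqref{eq:bw}.

On $|z|=r/\sqrt\alpha$ we have $|z/r-r\bar\lambda|=\alpha^{-1/2}|1-\alpha\lambda z|$. The zeros of $\prod_l(1-\alpha\lambda_lz)$ have modulus at least $r/\alpha$. The second claim follows from \eqref{eq:bw} and the maximum principle.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}
\emph{Part 1.} In case (a), write the $d$ eigenvalues of $G$ as $\lambda_l=|\lambda_l|\ee^{-\ii\vartheta_l}$. In case (b), let $\ee^{-\ii\vartheta_l}$ be the directions of the rays. Define
\[
\chi(\vartheta)=\sum_l\big(\operatorname{dist}(\vartheta-\vartheta_l,2\pi\mathbb Z)+1/M\big)^{-1}.
\]
Then $\chi\ge1/(\pi+1)$ and $\int_0^{2\pi}\chi\lesssim sL$. Also $|\chi'|\le\chi^2$ almost everywhere, so $1/\chi$ is $1$-Lipschitz.

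Fix a real $\vartheta$ and let $z_0=r\ee^{\ii\vartheta}$. An eigenvalue $\lambda$ in direction $\ee^{-\ii\vartheta_l}$ satisfies
\[
|1-\lambda z_0|\gtrsim\operatorname{dist}(\vartheta-\vartheta_l,2\pi\mathbb Z)+1/M,
\]
because $|\lambda z_0|\le r$. Let $z=r\ee^{\ii\vartheta'}$, where $\vartheta'$ is complex, $|\vartheta'-\vartheta|\le c/\chi(\vartheta)$, and $c$ is a small absolute constant. Then $|z-z_0|\le2c/\chi(\vartheta)$. Hence each ratio $x_\lambda=|z-z_0|/|1-\lambda z_0|$ is at most $1/10$, and in case (a) so is their sum.

We claim that $\|W(z)\|\lesssim B$ at all such $z$. In case (b) this follows from
\begin{equation}\label{eq:pf}
W(z)=I-\sum_\lambda\frac z{1-\lambda z}\,C\Pi_\lambda K
\end{equation}
and $|1-\lambda z|\gtrsim1/M$. In case (a) it follows from \eqref{eq:B} if $|z|\le r$. If $|z|>r$, then \eqref{eq:bw} gives
\[
\|W(z)\|\le B\prod_l\frac{|z/r-r\bar\lambda_l|}{|1-\lambda_lz|}\le B\prod_l\frac{1+2x_{\lambda_l}}{1-x_{\lambda_l}}\le2B .
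\]

So $\vartheta'\mapsto W(r\ee^{\ii\vartheta'})$ is analytic and $O(B)$ on a disc of radius $c/\chi(\vartheta)$. Its Taylor polynomial of degree $k$ has error $O(B2^{-k})$ on $[\vartheta,\vartheta+c/(2\chi(\vartheta))]$. By the Lipschitz property, the integral of $\chi$ over this interval is at least $c/4$. Placing such intervals end to end covers $[0,2\pi]$ with $O(sL)$ of them.

\emph{Part 2.} In case (a), take $\tilde W=W$. In case (b), assign to each eigenvalue $\lambda$ a point $\lambda'$ on its ray. If $1-|\lambda|\le(1-r)/2$, take $|\lambda'|=1$. Otherwise take $|\lambda'|=1-2^{-l}$, where $2^{-l-1}<1-|\lambda|\le2^{-l}$. There are $O(sL)$ distinct points $\lambda'$, and $|\lambda-\lambda'|\le\frac12|1-\lambda'z|$ for $|z|\le r$. In \eqref{eq:pf}, keep the first $k$ terms of
\[
\frac z{1-\lambda z}=\sum_{j\ge0}\frac{(\lambda-\lambda')^jz^{j+1}}{(1-\lambda'z)^{j+1}} .
\]
The result equals $I$ at zero and has order $O(sLk)$, with each $\lambda'$ as a node $k$ times. Its error on $|z|\le r$ is at most $8\kappa M2^{-k}$. Take $k=O(\log(B/\epsilon))$. \qed

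\subsection{Proof of Theorem~\ref{thm:notch}}
Let $\epsilon=\varepsilon B^{-3}$. Lemma~\ref{lem:approx} gives $\tilde W=\mathsf P/q$ of order $\nu\lesssim sL^2$, with $q$ the scalar denominator. By \eqref{eq:B}, $\tilde W$ is invertible on $|z|\le r$, and $\tilde H=\tilde W^{-1}$ satisfies $\|\tilde H\|\le2B$ and $\|\tilde H-H\|\le2B^2\epsilon$ there.

We have $\tilde H=q\operatorname{adj}(\mathsf P)/\det\mathsf P$. Its numerator and denominator have degree at most $m\nu$. The denominator equals $1$ at zero and has no zeros in $|z|\le r$. So $\tilde H$ has order $m\nu$, with nodes of modulus less than $1/r$.

Let $\lambda_1,\dots,\lambda_k$ list the nodes of $\tilde W$, the nodes of $\tilde H$, the points $1/z_j$ for $j\in\cJ$, and the conjugates of all of these. Then $k\lesssim sm^2L^3$ and $|\lambda_l|\le1/r$. For a constant $c$ that is large in terms of $c_1$, put
\[
\alpha=\ee^{-cL/N},\qquad\varphi_\infty(z)=\prod_{l=1}^k\frac{1-\lambda_lz}{1-\alpha\lambda_lz}.
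\]
This function has real Taylor coefficients, equals $1$ at zero, and vanishes at $z_j$ for $j\in\cJ$. Since $kL/N\lesssim\mu$, we have $\alpha^{-k}\le1+O(\mu)\le2$.

Each of $1$, $\tilde W$ and $\tilde H$ has order $k$ with these nodes. By Lemma~\ref{lem:bw}, on the disc of radius $r/\sqrt\alpha\ge\ee^{cL/(4N)}$,
\[
|\varphi_\infty|\le\alpha^{-k/2},\qquad\|\varphi_\infty\tilde W\|\le4B,\qquad\|\varphi_\infty\tilde H\|\le4B,
\]
and all three functions are analytic there. Let $\varphi,W^\circ,H^\circ$ be their Taylor polynomials of degree $N$. By Cauchy's estimate, each truncation error on the closed unit disc is at most $4B\sum_{t>N}\ee^{-cLt/(4N)}\le B^{2-c/4}\le\epsilon$.

This proves part 2 and $|\varphi|\le\sqrt2+\epsilon\le2$. Parseval's identity on the unit circle gives
\[
\|\varphi-1\|_2^2\le\|\varphi_\infty\|_2^2-1\le\alpha^{-k}-1\lesssim\mu .
\]
Finally, on $|z|\le r$,
\[
\|\varphi H-H^\circ\|\le|\varphi-\varphi_\infty|\,\|H\|+|\varphi_\infty|\,\|H-\tilde H\|+\epsilon\le(B+4B^2+1)\epsilon\le\varepsilon .
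\]
The same argument applies to $W$. \qed

\section{Spectral estimation analysis}\label{app:spec}

Let $\ell^\infty$ be the loss $\ell$ with $Y_j^\infty$ in place of $Y_j$. Let $\Gamma_j^{\rm true}=W(z_j)^*V^{-1}W(z_j)$. Then $S_j(\Gamma^{\rm true})=I$ and $B^{-2}I\preceq\Gamma_j^{\rm true}\preceq B^3I$. Define the excess loss $\mathcal E(\Gamma)=\ell^\infty(\Gamma)-\ell^\infty(\Gamma^{\rm true})$.

\subsection{A lower tail bound}
\begin{lemma}\label{lem:tail}
For every fixed field $\Gamma$ and $x>0$, $\ \mathbb P\big(\mathcal E(\Gamma)\le\cD(\Gamma)/100-1600x\big)\le\ee^{-x}$.
\end{lemma}
\begin{proof}
Let $g_t=V^{-1/2}e_t$. Then $Y_j^\infty=H(z_j)V^{1/2}\xi_j$, where $\xi_j=\sqrt{1-r^2}\sum_{t\ge0}g_{t+1}z_j^t$. Grouping $t$ by its residue modulo $M$ gives
\[
\xi_j=\frac1{\sqrt M}\sum_{l=0}^{M-1}\ee^{2\pi\ii jl/M}\gamma_l\tilde g_l,\qquad\gamma_l^2=\frac{M(1-r^2)r^{2l}}{1-r^{2M}},
\]
with independent standard Gaussian $\tilde g_l\in\R^m$. The numbers $\gamma_l^2$ have average $1$ and ratios at most $2$. So the stacked vector is $\xi=U\tilde g$, where $UU^*$ has spectrum in $[1/2,2]$ and has identity diagonal blocks. With $S=\operatorname{diag}(S_j(\Gamma))$,
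\[
\mathcal E(\Gamma)=\xi^*(S-I)\xi-\log\det S .
\]

Fix $u=1/800$. If $Z$ is Hermitian and $Z\succeq-I$, then
\begin{equation}\label{eq:mgf}
\E\ee^{-u\xi^*Z\xi}=\det\big(I+2u\operatorname{Re}(U^*ZU)\big)^{-1/2}\le\det(I+2uU^*ZU)^{-1/2}.
\end{equation}
The inequality is concavity of $\log\det$, since the real part of a Hermitian matrix is the average of the matrix and its transpose.

Split $S-I=Z_1+Z_2$ according to whether the eigenvalue $a$ of $S$ satisfies $a\le25$ or $a>25$. Both parts are block diagonal. Split $\log\det S$ in the same way, and write $\mathcal E=\mathcal E_1+\mathcal E_2$.

For the first part, $\tr(U^*Z_1U)=\tr Z_1$ and $\|U^*Z_1U\|_F\le2\|Z_1\|_F$. We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $a-1-\log a\ge(a-1)^2/50$ for $0<a\le25$. By \eqref{eq:mgf},
\[
\log\E\ee^{-u\mathcal E_1}\le\sum_{a\le25}\big[-u(a-1-\log a)+8u^2(a-1)^2\big]\le-\frac u{100}\sum_{a\le25}(a-1)^2 .
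\]

For the second part, $Z_2\succeq0$ and $UU^*\succeq I/2$, so
\[
\det(I+2uU^*Z_2U)=\det(I+2uZ_2^{1/2}UU^*Z_2^{1/2})\ge\prod_{a>25}\big(1+u(a-1)\big).
\]
For $a\ge25$ we have $a-1\ge4(\ee^{1/4}\sqrt a-1)$. Bernoulli's inequality then gives $1+u(a-1)\ge(\ee^{1/4}\sqrt a)^{4u}=\ee^ua^{2u}$. Hence $\log\E\ee^{-u\mathcal E_2}\le-\frac u2\#\{a>25\}$.

By Cauchy--Schwarz, $\E\ee^{-u\mathcal E/2}\le\ee^{-u\cD/200}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spec}}
Equip fields with the norm $\max_j\|\Gamma_j\|$. On the event \eqref{eq:Y}, every field satisfies $|\ell-\ell^\infty|\le2MB^{-2}\le1$. On the same event, $\mathcal E$ is Lipschitz on the convex set of fields, with constant $M(B^{14}+mB^4)\le B^{16}$. By Weyl's inequality, $\cD$ is Lipschitz with constant $2mMB^2\le B^{16}$.

For a given partition into $J$ intervals, the corresponding fields lie in a ball of radius $B^4$ in a real space of dimension at most $Jm^2(c_1L+1)$. There are at most $M^J$ partitions. So the fields with $J$ pieces contain a $B^{-16}$-net $\mathcal N_J$ with
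\[
\log|\mathcal N_J|\le J\log M+Jm^2(c_1L+1)\log(3B^{20}).
\]
Apply Lemma~\ref{lem:tail} to every element of $\mathcal N_J$, with $x=\log|\mathcal N_J|+5JL$. The total failure probability over $J\ge1$ is at most $2B^{-5}$. Choose $c_2$ large in terms of $c_1$. Then, with probability at least $1-3B^{-5}$, \eqref{eq:Y} holds and
\begin{equation}\label{eq:unif}
\cD(\Gamma)/100\le\mathcal E(\Gamma)+c_2Jm^2L^2\quad\text{for all $J$ and all fields $\Gamma$ with $J$ pieces.}
\end{equation}

Let $\mathsf W$ be the piecewise polynomial from part 1 of Lemma~\ref{lem:approx}, with $\epsilon=B^{-20}$. Set $\Gamma_j^\circ=\mathsf W(2\pi j/M)^*V^{-1}\mathsf W(2\pi j/M)$. This sequence is within $B^{-16}$ of $\Gamma^{\rm true}$, so it is a field and $\mathcal E(\Gamma^\circ)\le1$. Its degree on each interval is $O(L)$, with a constant independent of $c_1$. So for large $c_1$ it has $J^\circ\lesssim sL$ pieces. By \eqref{eq:unif} and the choice of $\hat\Gamma$,
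\[
\cD(\hat\Gamma)/100\le\mathcal E(\Gamma^\circ)+c_2J^\circ m^2L^2+3\lesssim sm^2L^3 .
\]
This proves the lemma. \qed

\section{Whitening analysis: Proof of Lemma~\ref{lem:white}}\label{app:white}

Let $X_j=\hat\Gamma_j^{1/2}H(z_j)V^{1/2}$. Then $X_j^*X_j=S_j(\hat\Gamma)$ and $\|X_j\|,\|X_j^{-1}\|\le B^4$. Let $\cJ$ be the set of $j$ for which $S_j(\hat\Gamma)$ has an eigenvalue outside $[1/2,2]$, so that $|\cJ|\le4\cD(\hat\Gamma)$. The singular value decomposition shows that
\begin{equation}\label{eq:good}
\|X_j\|,\|X_j^{-1}\|\le\sqrt2\quad(j\notin\cJ),\qquad\sum_{j\notin\cJ}\|(X_j^*)^{-1}-X_j\|^2\le2\cD(\hat\Gamma).
\end{equation}
Take $\varphi,W^\circ,H^\circ$ from Theorem~\ref{thm:notch} for this $\cJ$.

\paragraph{Step 1: the fitted row is close to a row of $W^\circ$.}
For row polynomials define $\langle F,F'\rangle=\avg F(z_j)\hat\Gamma_j^{-1}F'(z_j)^*$. Let $\omega$ be the complex minimizer in Step 2 of the algorithm with $\omega(0)=a^\top$, and put $D=a^\top W^\circ-\omega$.

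Since $D(0)=0$ and $\deg D\le N$, optimality gives $\langle D,\omega\rangle=0$. The polynomial $DH^\circ Va$ has degree at most $2N<M$ and vanishes at zero, so its average over the $z_j$ is zero by \eqref{eq:parseval}. Combining these two facts,
\[
\langle D,D\rangle=\avg D(z_j)\hat\Gamma_j^{-1/2}b_j,\qquad
b_j=\hat\Gamma_j^{-1/2}W^\circ(z_j)^*a-\hat\Gamma_j^{1/2}H^\circ(z_j)Va .
\]
By Cauchy--Schwarz, $\langle D,D\rangle\le\avg\|b_j\|^2$. Part 3 of Theorem~\ref{thm:notch} gives
\[
b_j=\big(\overline{\varphi(z_j)}\,(X_j^*)^{-1}-\varphi(z_j)X_j\big)V^{1/2}a+O(\varepsilon B^2).
\]
For $j\in\cJ$ this is $O(\varepsilon B^4)$. For $j\notin\cJ$ its norm is at most
\[
\|(X_j^*)^{-1}-X_j\|+2\sqrt2\,|\varphi(z_j)-1|+O(\varepsilon B^2).
\]
Using \eqref{eq:good} and \eqref{eq:parseval}, we obtain
\begin{equation}\label{eq:DD}
\langle D,D\rangle\lesssim\cD(\hat\Gamma)/M+\|\varphi-1\|_2^2+\varepsilon^2B^8\lesssim\mu .
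\end{equation}

\paragraph{Step 2: the error at the points $z_j$.}
Let $\Delta'=(\varphi\omega H-a^\top)V^{1/2}$. Substituting $\omega=a^\top W^\circ-D$ and using $WH=I$,
\[
\Delta'(z_j)=(\varphi(z_j)^2-1)a^\top V^{1/2}-D(z_j)\hat\Gamma_j^{-1/2}\,\varphi(z_j)X_j+O(\varepsilon B).
\]
We have $|\varphi^2-1|\le3|\varphi-1|$. We also have $\|\varphi(z_j)X_j\|\le3$ for every $j$, including $j\in\cJ$. So \eqref{eq:DD} gives $\avg\|\Delta'(z_j)\|^2\lesssim\mu$.

\paragraph{Step 3: the coefficients.}
Optimality gives $\langle\omega,\omega\rangle\le\langle a^\top,a^\top\rangle\le B^4$, and hence $\avg\|\omega(z_j)\|^2\le B^8$. By \eqref{eq:parseval} and Cauchy--Schwarz, $\|\omega\|\le B^5$ on $|z|\le r$. On that disc, $\Delta'$ is therefore within $\varepsilon B^5$ of the polynomial $\Delta''=(\omega H^\circ-a^\top)V^{1/2}$, which has degree at most $2N$.

Step 2 and \eqref{eq:parseval} now give $\sum_t\|\Delta''_t\|^2\lesssim\mu$. Cauchy's estimate and \eqref{eq:r} give
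\[
\|\Delta'_t-\Delta''_t\|\le\varepsilon B^5r^{-6n}\le B^{-5}\qquad(t\le6n).
\]
So $\Delta'$ satisfies the required bounds, and $\Delta'_0=0$. Since $\varphi$, $H$ and $V$ are real, $\Delta_t=\operatorname{Re}\Delta'_t$. \qed

\section{Regret analysis}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:epoch}}
The bound in Lemma~\ref{lem:spec} is an event determined by $y_1,\dots,y_n$. We work on this event. Fix a coordinate $i$, and in this proof abbreviate $e_t(i)$ to $e_t$. The vectors $g_t$ remain the standardized innovations of Appendix~\ref{app:spec}. Take $\varphi=1-\psi$ and $\Delta$ from Lemma~\ref{lem:white}, and put $v=\Delta*g$. Then
\begin{equation}\label{eq:rec}
\tilde y=\psi*\tilde y+e+v .
\end{equation}
Write $\bar e_t=(e_{t-1},\dots,e_{t-M})^\top$ and $\bar v_t=(v_{t-1},\dots,v_{t-M})^\top$.

\paragraph{Step 1: noise bounds.}
Except with probability $O(B^{-5})$,
\begin{gather}
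\sum_{t\le6n}\|g_t\|^2\lesssim mn,\qquad\sum_{t\le6n}e_t^2\lesssim n,\qquad\max_{t\le6n}\|\cF\bar e_t\|_\infty^2\le16L,\label{eq:n1}\\
\sum_{2n-M<t\le6n}\big(v_t^2+(\psi*e)_t^2\big)\lesssim n\mu .\label{eq:n2}
\end{gather}
The first two bounds follow from Lemma~\ref{lem:quad} with $x=5L$. The third is a union bound over $6nM$ centered Gaussians of variance at most one.

For \eqref{eq:n2}, the coefficients $\Delta_j$ with $j>2N$ contribute $O(mn^3B^{-10})=O(1)$, by \eqref{eq:n1}. The other coefficients act only on $g_\tau$ with $\tau>2n-5N\ge n$. These vectors are independent of $y_1,\dots,y_n$, so we may treat $\Delta$ as fixed. The resulting convolution matrix has squared Frobenius norm $O(n\mu)$, and squared operator norm at most $(\sum_{j\le2N}\|\Delta_j\|)^2\lesssim N\mu$. Lemma~\ref{lem:quad} with $x=5L$ gives the bound $O(n\mu+LN\mu)=O(n\mu)$. The same argument applies to $\psi*e$.

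\paragraph{Step 2: leverage.}
For $b\in\R^M$ let
\[
\mathcal Q_t(b)=n\|b\|_2^2+\mu^{-1}\|b\|_p^2+\sum_{\tau<t}w_\tau(b^\top u_\tau)^2 .
\]
By Lemma~\ref{lem:convex} and $p-1\ge1/L$,
\begin{equation}\label{eq:sc}
\Phi_{t-1}(\theta_t+b)\ge\Phi_{t-1}(\theta_t)+\mathcal Q_t(b).
\end{equation}
Let $2n<t\le6n$. By \eqref{eq:rec}, $u_t=\sum_{j=1}^N\psi_ju_{t-j}+\cF\bar e_t+\cF\bar v_t$. The exponent dual to $p$ is $L$, and $M^{1/L}\le3$. So H\"older's inequality gives
\[
|b^\top u_t|\le\|\psi\|_2\Big(\sum_{j=1}^N(b^\top u_{t-j})^2\Big)^{1/2}+12\sqrt L\,\|b\|_p+\|\bar v_t\|\,\|b\|_2 .
\]
We have $w_t\le1$ and $w_t\le2w_{t-j}$ for $j\le N$. By Cauchy--Schwarz and \eqref{eq:n2},
\begin{equation}\label{eq:lev}
w_t(b^\top u_t)^2\le\big(2\|\psi\|_2^2+144L\mu+\|\bar v_t\|^2/n\big)\mathcal Q_t(b)\le\Lambda\,\mathcal Q_t(b),\qquad\Lambda=O(\mu L).
\end{equation}

Define $f_t$ by $\tilde y_t-\theta_t^\top u_t=e_t+f_t$. For $t>2n$ it is determined by $y_1,\dots,y_{t-1}$, and for $t>3n$ it equals $m_t(i)-\hat m_t(i)$. By \eqref{eq:sc} and \eqref{eq:lev},
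\[
\min\Phi_t-\min\Phi_{t-1}\ge w_t\min_{x\in\R}\Big[\frac{x^2}\Lambda+(e_t+f_t-x)^2\Big]=\frac{w_t(e_t+f_t)^2}{1+\Lambda}.
\]
Let $\sum'$ denote summation over $2n<t\le6n$. Since $\Phi_{2n}\ge0$, telescoping gives
\begin{equation}\label{eq:tele}
\sum\nolimits'w_t(e_t+f_t)^2\le(1+\Lambda)\min\Phi_{6n}.
\end{equation}

\paragraph{Step 3: a comparator.}
The polynomial $\psi^2$ has no constant term and has degree at most $2N<M$. Let $\theta^\circ=\cF((\psi^2)_1,\dots,(\psi^2)_M)^\top$, so that $(\theta^\circ)^\top u_t=(\psi^2*\tilde y)_t$. Since $|\psi|\le3$ on the unit circle, $\|\theta^\circ\|_2\le3\|\psi\|_2$. Moreover,
\[
\|\theta^\circ\|_p\le\|\theta^\circ\|_1\le\sqrt{\frac2M}\sum_{j=1}^M|\psi(\ee^{2\pi\ii j/M})|^2=\sqrt{2M}\,\|\psi\|_2^2 .
\]
The two penalties at $\theta^\circ$ therefore total $O(n\mu+LM\mu)=O(n\mu)$.

Since $1-\psi^2=(1+\psi)\varphi$, equation \eqref{eq:rec} gives
\[
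\tilde y_t-(\theta^\circ)^\top u_t=e_t+v_t^\circ,\qquad v^\circ=\psi*e+(1+\psi)*v .
\]
Convolution with $1+\psi$ has norm at most $4$ on $\ell_2$ and uses at most $N$ lags. So \eqref{eq:n2} gives $\sum'(v_t^\circ)^2\lesssim n\mu$. The early times are negligible: by \eqref{eq:n1}, the bounds on $\Delta$, and \eqref{eq:r},
\[
\sum_{t\le2n}w_t(e_t+v_t^\circ)^2\le16r^n\sum_{t\le2n}(e_t+v_t)^2\lesssim r^nmn^2\le1 .
\]

For $t>2n$, the variable $v_t^\circ$ is determined by the past, because $\psi_0=0$ and $\Delta_0=0$. Lemma~\ref{lem:mart} applied to $w_tv_t^\circ$ gives $2\sum'w_tv_t^\circ e_t\le\frac12\sum'(v_t^\circ)^2+20L$, except with probability $B^{-5}$. Altogether,
\begin{equation}\label{eq:comp}
\Phi_{6n}(\theta^\circ)\le\sum\nolimits'w_te_t^2+O(n\mu).
\end{equation}

\paragraph{Step 4: conclusion.}
Lemma~\ref{lem:mart} applied to $-w_tf_t$ gives, except with probability $B^{-5}$,
\[
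\sum\nolimits'w_t(e_t+f_t)^2\ge\sum\nolimits'w_te_t^2+\frac12\sum\nolimits'w_tf_t^2-20L .
\]
Combining this with \eqref{eq:tele}, \eqref{eq:comp} and \eqref{eq:n1},
\[
\sum\nolimits'w_tf_t^2\lesssim\Lambda n+(1+\Lambda)n\mu+L\lesssim n\mu L=sm^2L^6 .
\]
The weights equal one for $t>3n$. Summing over the $m$ coordinates proves the bound. The total failure probability is $O(mB^{-5})\le1/B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Bounding $\cL(T)$.}
We have $1/B_n\le\delta/(2n)$. So Lemma~\ref{lem:epoch} holds in all epochs, except with probability $\delta/n_0\le\delta/3$. At most $\log_2T$ epochs make predictions by time $T$, and each has $L_n\le L_T$. They contribute $O(sm^3L_T^7)$ to $\cL(T)$.

The first $3n_0$ steps contribute at most $\sum_{t\le3n_0}\|m_t\|^2$. This is the squared norm of a centered Gaussian vector, and $\E\|m_t\|^2\le\E\|y_t\|^2$. By Lemma~\ref{lem:quad}, it is at most $5\log(3/\delta)\sum_{t\le3n_0}\E\|y_t\|^2$, except with probability $\delta/3$.

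\paragraph{Bounding the regret.}
By Lemma~\ref{lem:mart}, except with probability $\delta/3$, for all $T$,
\[
\mathrm{Regret}(T)=\cL(T)+2\sum_{t\le T}e_t^\top(m_t-\hat m_t)\le\tfrac32\cL(T)+4\log(3/\delta).
\]
Rescaling by $\sigma$ gives the stated bound.

\paragraph{Running time.}
The objective in Step 1 is additive over pieces. For each of the $O(M^2)$ intervals, the best single piece solves a convex program in at most $m^2(c_1L+1)$ variables. In coordinates orthonormal for the Frobenius norm, the feasible set contains the ball of radius $1/2$ about the identity field and lies in a ball of radius $B^5$. The Lipschitz constant of the objective is polynomial in $B$ and the size of the data. The ellipsoid method \citep{gls} thus reaches accuracy $1/M$ in the stated time. Dynamic programming over the last breakpoint then selects the partition, with total error at most $1$.

Step 2 solves a positive definite linear system. In Step 3, $\Phi_{t-1}$ is $2n$-strongly convex and $n\|\theta_t\|_2^2\le\Phi_{t-1}(0)$. So the ellipsoid method computes each $\hat m_t(i)$ to within $1/t$ in the stated time. These errors replace $\cL(T)$ by at most $2\cL(T)+O(m)$. The regret inequality above holds for any predictions determined by the past, so the theorem holds for the computed predictions. \qed

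\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[\citealp{hkz}]\label{lem:quad}
If $g$ is a standard Gaussian vector, $Z$ is a fixed matrix and $x>0$, then $\|Zg\|^2\le2\|Z\|_F^2+3x\|Z\|^2$ with probability at least $1-\ee^{-x}$.
\end{lemma}

\begin{lemma}[Strong convexity of $\ell_p$ norms; \citealp{bcl}]\label{lem:convex}
For $1<p\le2$, the function $\Psi(\theta)=\|\theta\|_p^2$ on $\R^M$ satisfies $\Psi(\theta+b)\ge\Psi(\theta)+\nabla\Psi(\theta)^\top b+(p-1)\|b\|_p^2$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Suppose $V\preceq I$, and let $a_t\in\R^m$ be determined by $y_1,\dots,y_{t-1}$. With probability at least $1-\ee^{-x}$, for all $T$,
\[
2\sum_{t\le T}a_t^\top e_t\le\frac12\sum_{t\le T}\|a_t\|^2+4x .
\]
\end{lemma}
\begin{proof}
The process $\exp\big(\frac12\sum_{t\le T}a_t^\top e_t-\frac18\sum_{t\le T}\|a_t\|^2\big)$ is a nonnegative supermartingale that starts at one. Apply Ville's maximal inequality.
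\end{proof}

\end{document}
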